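# How Many Checkpoints Can Shuffled Noisy SGD Release? A Capacity Threshold for Privacy on High-Dimensional Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Kolaczyk, Smith and Paquette analyze the privacy of shuffled, unclipped noisy SGD through a diffusion surrogate and bound the loss from releasing $J$ iterates. We determine how far such a guarantee can be pushed. For isotropic Gaussian data with $n=Td$ records in dimension $d$, membership privacy undergoes a transition at $J\asymp T\ln T$. We find the exact limiting privacy profile of the algorithm in this regime, for typical neighboring datasets and an adversary who knows every other record. The optimal attack decodes part of the secret shuffle, treating each difference of checkpoints as a codeword sent over a Gaussian channel. The surrogate misses this attack and strictly overstates privacy. For two-point label noise and small learning rates, the true threshold is $T\ln T$ divided by a Shannon capacity, and the surrogate's threshold is too large by an unbounded factor. In another example, the surrogate allows no test an advantage above $0.01$, while a linear-time test has advantage $0.99$ against the algorithm.

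## 1 Introduction

Noisy stochastic gradient descent (SGD) is the standard method for training with differential privacy (DP). A training run often publishes intermediate checkpoints along with the final model. Each extra checkpoint shortens the stretch of training in which a record can hide. The secret shuffle compensates in part, because the adversary does not know which stretch to inspect.

Lin et al. (2025) study this setting for one-pass least squares with $n$ proportional to $d$. They replace the algorithm by a diffusion, *noisy homogenized SGD* (HSGD), and bound the Rényi loss of releasing $J$ of its states (their Theorem 4.4). Their analysis is pessimistic in one respect: the bound would remain valid if the position of the differing record were public, so it diverges when $J\gg n/d$. It is optimistic in another: HSGD counts the gradients of the other records as fresh Gaussian noise, although a DP adversary knows those records and lacks only their order.

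We account exactly for both effects. Our contributions are as follows.

- **Decoding the shuffle** (Section 3). From two consecutive checkpoints, an adversary can identify almost all records used between them whose residual exceeds an explicit threshold.
- **Exact privacy profile** (Section 4.1). We turn this into a privacy lower bound and prove a matching upper bound. A record is exposed if its residual exceeds the threshold when it is used, and is asymptotically invisible otherwise.
- **Failure of the surrogate** (Section 4.2). The exact profile of HSGD has the same form, with a strictly larger threshold. No sharper evaluation of the surrogate can therefore give the right answer.
- **Extremal examples** (Section 5). The discrepancy can be arbitrarily close to one, for a fixed number of checkpoints and an efficient adversary.

### 1.1 Related Work

On the privacy side, the closest results concern random allocation of records to $J$ batches (Chua et al., 2025; Feldman and Shenfeld, 2025). Ertan and van Dijk (2026a) show that membership privacy fails when the noise multiplier is below $1/\sqrt{2\ln J}$, and they compute the exact worst-case advantage in (2026b). These worst-case analyses give no credit for the other records. At the opposite end, Lin et al. (2025) and the sequential attacks of Michel et al. (2026) model the other records as Gaussian noise. We show that the truth for a known random dataset lies strictly between the two. The mechanism resembles the empirical "onion effect" of Carlini et al. (2022), in which removing exposed records exposes others.

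On the coding side, we borrow from sparse superposition codes. Joseph and Barron (2012, 2014) showed that these codes reach capacity under exhaustive decoding, and under efficient decoding with an exponential power allocation. Our second example uses that allocation. Barbier and Krzakala (2017) describe the gap between message passing and optimal decoding. Decoding only the strongest users is a principle of Shamai and Bettesh, developed for many users by Kowshik and Polyanskiy (2019). Our potential is a sparse analogue of the replica-symmetric potentials of Reeves and Pfister (2019) and Hsieh et al. (2021).

These works concern message recovery in a linear channel. We must also handle the SGD dynamics between checkpoints, and prove that the *presence of one undecoded record* cannot be detected when all other records are known.

## 2 Background

**Definition 1 (Privacy profile).** For probability measures $P,P'$ and $\varepsilon\ge0$, let
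$$\delta_\varepsilon(P\|P')=\sup_E\{P(E)-e^\varepsilon P'(E)\}.$$

An algorithm is $(\varepsilon,\delta)$-DP when this quantity is at most $\delta$ for its output laws on all neighboring datasets. At $\varepsilon=0$ it is the advantage of the best membership test.

**Problem Setup.** We study the unclipped algorithm of Lin et al. with a constant learning rate and no ridge penalty. As in their continuous-time description, each record is used at a uniform time in $[0,T]$.

> **Algorithm 1 (Shuffled One-Pass Noisy SGD with Checkpoints).**
> 1. Give the records independent secret time stamps, uniform on $[0,T]$.
> 2. Starting from $x_0$, visit the records $(a,b)$ in order of their stamps. At each, update $x\leftarrow x-\eta\{(a^\top x-b)a+\sigma Z\}$ with a fresh $Z\sim\mathcal N(0,I_d)$.
> 3. Release the current iterate at the times $jT/J$, $j=1,\dots,J$.

**Assumption 1.** Records are i.i.d., with $a\sim\mathcal N(0,I_d)$ and $b=a^\top\tilde x+w$. The label noise $w$ is independent of $a$ and has a fixed centered sub-Gaussian law. The learning rate is $\eta=\gamma/d$. The numbers $\gamma\in(0,2)$, $\sigma>0$ and $\rho_0=\|x_0-\tilde x\|$ are fixed.

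**Assumption 2.** For a fixed $\lambda>0$,
$$h=\frac{\lambda}{2\ln J},\qquad T=Jh,\qquad n=\lfloor Td\rfloor,\qquad m=hd.$$

Thus $J\sim(2/\lambda)T\ln T$, and about $m$ records fall in each *window* between checkpoints. We let $d\to\infty$ first and then $J\to\infty$. A quantity is $o(1)$ if $\lim_J\limsup_d|\cdot|=0$, and $o(m)$ and $o(d)$ are read accordingly.

Let $D_0$ consist of $n-1$ records, and let $z,z'$ be two further records, with label noises $w,w'$. Put $D=D_0\cup\{z\}$ and $D'=D_0\cup\{z'\}$. We write $P_D,P_{D'}$ for the laws of the checkpoints **conditional on the dataset**. Their only randomness comes from the stamps and the injected noise.

## 3 Channel Approximation: Checkpoints as Codewords

After a transient, the residual of a fresh record is asymptotically distributed as
$$r=\rho g-w,\qquad \rho^2=\frac{\gamma(\sigma^2+\mathbb Ew^2)}{2-\gamma},$$
where $g\sim\mathcal N(0,1)$ is independent of $w$.

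Let $B_j$ be the set of records used in window $j$, and let $r_i$ be the residual of record $i$ at the checkpoint that opens this window. The rescaled difference of the two checkpoints is close to
$$m^{-1/2}\sum_{i\in B_j}r_ia_i+\mathcal N(0,\sigma^2I_d).$$
This is a noisy codeword with message $B_j$, and the adversary knows the codebook.

Informally, noise of variance $v$ lets a record stand out among $J$ windows when $r^2>\lambda v$. Subtracting all such records leaves noise of variance
$$V(v)=\sigma^2+\mathbb E[r^2;\,r^2\le\lambda v].$$
The relevant fixed point of $V$ turns out to be selected by the potential
$$\Psi(v)=\ln v-1+\frac{\sigma^2+\mathbb E\min(r^2,\lambda v)}{v},\qquad v>0.$$
Let $v_*$ be a global minimizer of $\Psi$, let $v_{\rm alg}$ be the largest fixed point of $V$, and let $v_{\rm H}=\sigma^2+\mathbb Er^2$. We call $\lambda$ *regular* if $v_*$ is unique.

**Lemma 3.1.** *We have $V(v_*)=v_*$ and $\sigma^2<v_*\le v_{\rm alg}<v_{\rm H}$. All but countably many $\lambda$ are regular.*

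Put $S_j(v)=\{i\in B_j:r_i^2>\lambda v\}$. Call $j$ a *bulk* window if $J/\ln J\le j\le J-J/\ln J$.

**Theorem 3.2 (Decoding the Shuffle).** *Suppose that either (i) $\lambda$ is regular and $v=v_*$, or (ii) $v>v_{\rm alg}$. There is an estimator $\hat S_j$, using only the unordered records of $D\cup D'$ and checkpoints $j-1$ and $j$, such that*
$$\mathbb E|\hat S_j\triangle S_j(v)|=o(m)$$
*uniformly over bulk windows. In case (ii) it takes $O(nd)$ arithmetic operations.*

## 4 Privacy-Release Tradeoffs

Define
$$p_v(w)=\mathbb P(r^2>\lambda v\mid w),\qquad \bar p_v=\mathbb P(r^2>\lambda v),$$
$$\Delta_\varepsilon(v)=\max\{p_v(w),\ 1-e^\varepsilon(1-p_v(w'))\}.$$
The last quantity is the profile of a mechanism that announces the differing record with probability $p_v$ and otherwise says nothing.

### 4.1 Privacy Loss of Noisy SGD

**Theorem 4.1 (Exact Privacy Profile).** *For every regular $\lambda$ and every $\varepsilon\ge0$,*
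$$\mathbb E\big|\delta_\varepsilon(P_D\|P_{D'})-\Delta_\varepsilon(v_*)\big|=o(1).$$

In the limit, no analysis can certify $\delta<\bar p_{v_*}$ at any fixed $\varepsilon$, even for typical datasets. By Lemma 3.1, $\bar p_{v_*}$ tends to $0$ as $\lambda\to\infty$ and to $1$ as $\lambda\to0$. So $T\ln T$ is the correct order for the number of checkpoints that can be released.

**Theorem 4.2 (Efficient Attack).** *For every $\lambda>0$ and $p<\bar p_{v_{\rm alg}}$, there is a test $E$ using $O(Jnd)$ arithmetic operations such that $\mathbb EP_D(E)\ge p-o(1)$ and $\mathbb EP_{D'}(E)=o(1)$.*

### 4.2 Privacy Loss of Noisy HSGD

In our setting, the surrogate of Lin et al. (2025, Section 4.2) is
$$dX_t=-\gamma(X_t-\tilde x)\,dt+\gamma\sqrt{(\sigma^2+\mathbb Ew^2+\rho_t^2)/d}\;d\mathbf B_t,\qquad X_0=x_0,$$
where $\mathbf B$ is a Brownian motion and
$$\rho_t^2=\rho^2+(\rho_0^2-\rho^2)e^{-\gamma(2-\gamma)t}.$$
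One SGD update with $z$ or $z'$ is applied at a secret uniform time $s$. Let $P_z^{\rm H},P_{z'}^{\rm H}$ be the resulting laws of the $J$ checkpoints.

**Theorem 4.3 (Profile of the Surrogate).** *For every $\lambda>0$ and $\varepsilon\ge0$,*
$$\mathbb E\big|\delta_\varepsilon(P^{\rm H}_z\|P^{\rm H}_{z'})-\Delta_\varepsilon(v_{\rm H})\big|=o(1).$$
*If $s$ is revealed, the expected total variation distance is $1-o(1)$.*

By the second statement, the Rényi bound in their Theorem 4.4 diverges throughout our regime, so our results do not contradict it. The first statement shows what happens when all the slack in that bound is removed. Since $v_*<v_{\rm H}$, we have $\Delta_\varepsilon(v_{\rm H})<\Delta_\varepsilon(v_*)$, and the surrogate reports more privacy than the algorithm has.

## 5 Examples

**Corollary 5.1 (Capacity Threshold).** *Let $w=\pm\sigma\sqrt{\mathsf s}$ with equal probabilities, where $\mathsf s>0$. As $\gamma\to0$, locally uniformly in $\lambda$ away from the thresholds,*
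$$\bar p_{v_*}\to\mathbf 1\{\lambda<\ln(1+\mathsf s)\},\qquad \bar p_{v_{\rm H}}\to\mathbf 1\Big\{\lambda<\frac{\mathsf s}{1+\mathsf s}\Big\}.$$

Here $\Delta_\varepsilon(v)=\bar p_v$ for every $\varepsilon$. The critical numbers of checkpoints compare as follows.

| Noise counted as protection | Critical $J$ |
|---|---|
| Injected noise only ($v=\sigma^2$) | $2T\ln T/\mathsf s$ |
| **True value** ($v=v_*$) | $2T\ln T/\ln(1+\mathsf s)$ |
| Noisy HSGD ($v=v_{\rm H}$) | $2T\ln T\,(1+\mathsf s)/\mathsf s$ |

At the true threshold, the entropy $m\ln J$ of a batch equals the capacity $\frac d2\ln(1+\mathsf s)$ of one checkpoint. Both other predictions are off by factors that are unbounded in $\mathsf s$.

**Corollary 5.2 (Maximal Gap for an Efficient Test).** *For all $\lambda,\sigma,\iota>0$, there are a bounded symmetric law for $w$ and a learning rate $\gamma$ such that $\bar p_{v_{\rm alg}}>1-\iota$ and $\bar p_{v_{\rm H}}<\iota$.*

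Take $\iota$ small and then $J$ large. This gives a fixed number of checkpoints and a fixed $T$ with the following property. For all large $d$, the expected optimal advantage against the surrogate is below $0.01$, while a test taking $O(nd)$ operations has expected advantage above $0.99$ against Algorithm 1.

## 6 Discussion

Against an adversary who knows the data, the other records protect privacy only to the extent that they cannot be decoded. In our regime, the surrogate is corrected by replacing its noise level $v_{\rm H}$ with $v_*$.

The results are limited to isotropic Gaussian features without regularization, and we give no rate in $J$. The attacks also work for checkpoints taken at the fixed iterations $\lfloor jm\rfloor$, but our matching upper bound uses the independent time stamps. When $v_*<v_{\rm alg}$, our optimal attack takes exponential time. Whether an efficient test can beat $\bar p_{v_{\rm alg}}$ remains open.

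# Supplementary Material: Technical Proofs

Write $L=\ln J$, so that $mL=\lambda d/2$ and $m=o(d)$. Inequalities hold for $J$ large and then $d$ large, with constants $C,c$ independent of both. "With high probability" (w.h.p.) means with probability $1-o(1)$, and $o_P$ refers to the same iterated limit. We write $o_d(1)$ for a quantity that vanishes as $d\to\infty$ at fixed $J$. The letter $H$ denotes Shannon or differential entropy.

## A Proofs for Section 3

**Proof of Lemma 3.1.** The function $\Psi$ tends to infinity at $0$ and at $\infty$, and $\Psi'(v)=(v-V(v))/v^2$. So minimizers exist and are fixed points of $V$. Since $r$ has a positive density, $\sigma^2<V<v_{\rm H}$.

The map $\lambda\mapsto\min\Psi$ is concave, hence differentiable outside a countable set. Where its derivative exists, it equals $\partial_\lambda\Psi(v)=\bar p_v$ for every minimizer $v$. As $\bar p_v$ is strictly decreasing in $v$, the minimizer is then unique. ∎

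### A.1 Scheduled runs

A *scheduled run* has a pool of $N\in\{n-1,n+1\}$ i.i.d. records, an independent uniform order on the pool, and checkpoints at deterministic steps $0=k_0<\dots<k_J\le N$. We also fix $u\in(0,1)$, on which constants may depend, and intermediate steps $\ell_j$. We require
$$|k_j-jm|\le d^{2/3},\qquad |\ell_j-(j-1+u)m|\le d^{2/3}.$$
Conditioning on the numbers of stamps before the times $jh$ and $(j-1+u)h$ produces such a schedule with probability $1-o_d(1)$. It therefore suffices to prove Theorem 3.2 for scheduled runs. All estimates are uniform over schedules.

Window $j$ has $m_j=k_j-k_{j-1}$ steps. Its last $m_j'=k_j-\ell_j$ steps are called *late*. Let $a_{(k)}$ be the feature used at step $k$, let $Z_k$ be the noise of that step, and set
$$e_k=x_k-\tilde x,\qquad M_{k,l}=(I-\eta a_{(l)}a_{(l)}^\top)\cdots(I-\eta a_{(k+1)}a_{(k+1)}^\top).$$

Summing over subsets of the pool gives $\sum_SJ^{-|S|}\le e^{N/J}=e^{o(d)}$. Hence, for $q\ge0$ and any random subset $S$,
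$$\ln\#\{S':|S'|\le qm\}\le\tfrac d2(\lambda q+o(1)),\qquad H(S)\le\tfrac d2\big(\lambda\,\mathbb E|S|/m+o(1)\big).\tag{1}$$

The next lemma is a two-time form of the isotropic risk limit of Collins-Woodfin and Paquette (2024) and Lin et al. (2025).

**Lemma A.1.** *At fixed $J$, uniformly in $k\le l$, we have $e_k^\top e_l=e^{-\gamma(l-k)/d}\rho_{k/d}^2+o_d(1)$ in mean square. This also holds when $w=\sigma=0$.*

*Proof.* Given the past, $\|e_k\|^2$ has mean
$$(1-2\eta+\eta^2(d+2))\|e_{k-1}\|^2+\eta^2d(\sigma^2+\mathbb Ew^2).$$
Its increment has conditional second moment at most $C(1+\|e_{k-1}\|^2)^2/d^2$. Thus $\mathbb E\|e_k\|^4$ stays bounded at fixed $J$, and the martingale part has variance $o_d(1)$. Grönwall's inequality gives the case $k=l$.

For $l>k$, the increment of $e_k^\top e_l$ in $l$ has conditional mean $-\eta e_k^\top e_{l-1}$ and second moment $O(d^{-2})$. The same argument applies. ∎

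In particular, $\mathbb E\|e_k-e_{k_{j-1}}\|^2\le Ch$ throughout window $j$. Define
$$y_j=-\frac{x_{k_j}-x_{k_{j-1}}}{\eta\sqrt m},\qquad r_i=a_i^\top x_{k_{j-1}}-b_i,\qquad \mathbf c(S)=\frac1{\sqrt m}\sum_{i\in S}r_ia_i.$$
Then $\mathbb E\|y_j\|^2\le Cd$. With sums over the steps of the window,
$$y_j=\mathbf c(B_j)+\frac\sigma{\sqrt m}\sum_kZ_k+\frac1{\sqrt m}\sum_ka_{(k)}a_{(k)}^\top(e_{k-1}-e_{k_{j-1}}).$$
Split $aa^\top$ into $I$ and $aa^\top-I$. The second part gives martingale differences, and $\mathbb E\|(aa^\top-I)x\|^2=(d+1)\|x\|^2$. So the last term has second moment at most $Ch(m+d)\le Chd$.

We will need to reveal a little of the noise. For fixed $\xi\in[0,\sigma^2/2]$, write
$$\sigma Z_k=\sigma_kZ_k'+\sqrt{\sigma^2-\sigma_k^2}\,Z_k''$$
with independent standard Gaussians $Z_k',Z_k''$. Here $\sigma_k^2=\sigma^2-\xi$ at late steps and $\sigma_k^2=\sigma^2$ otherwise. Put
$$\tau=\sigma^2-\xi(1-u),\qquad y_j'=y_j-\sqrt{\xi/m}\sum_{k\text{ late}}Z_k''.$$
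Let $\Psi_\tau(v)=\Psi(v)-(\sigma^2-\tau)/v$, and let $\Psi_\tau^*$ be its minimum. Write $\Psi^*=\min\Psi=\ln v_*+\lambda\bar p_{v_*}$.

Now fix a bulk window. For $i\in B_j$, obtain $\tilde a_i$ by resampling the component of $a_i$ along $e_{k_{j-1}}$. Let $\mathcal A$ be generated by the order, the records outside $B_j$, the earlier noise, and $(r_i)_{i\in B_j}$. Given $\mathcal A$, the $\tilde a_i$ are i.i.d. standard Gaussian. So for $S\subseteq B_j$, conditionally on $\mathcal A$,
$$U_S:=\frac1{\sqrt m}\Big(\sum_{i\in B_j\setminus S}r_i\tilde a_i+\sum_k\sigma_kZ_k'\Big)\sim\mathcal N(0,v_SI),\qquad v_S:=\frac1m\Big(\sum_{i\in B_j\setminus S}r_i^2+\sum_k\sigma_k^2\Big).$$
The resampling error is at most $m^{-1/2}\sum_{i\in B_j}|r_i|\,\|a_i-\tilde a_i\|$, whose second moment is at most $Cm$. Therefore
$$\mathbb E\max_{S\subseteq B_j}\|y_j'-\mathbf c(S)-U_S\|^2\le Chd.\tag{2}$$

Given the past, the residuals in $B_j$ are i.i.d. copies of $\|e_{k_{j-1}}\|g-w$. In the bulk, $\|e_{k_{j-1}}\|=\rho+O(e^{-cJ/L^2})+o_d(1)$ in probability. Set $\psi(S)=\ln v_S+\lambda|S|/m$. By the definition of $v_S$,
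$$\psi(S)=\ln v_S-1+\frac1m\Big(\sum_k\frac{\sigma_k^2}{v_S}+\sum_{i\in B_j\setminus S}\frac{r_i^2}{v_S}+\sum_{i\in S}\lambda\Big).$$
Compare the term of each record with $\min(r_i^2/v_S,\lambda)$ and apply the uniform law of large numbers. Uniformly in $S$, this gives
$$\psi(S)=\Psi_\tau(v_S)+\frac1m\sum_{i\in S\triangle S_j(v_S)}\Big|\frac{r_i^2}{v_S}-\lambda\Big|+o_P(1).\tag{3}$$

### A.2 The optimal decoder

Call a record *loud* if $r_i^2>\lambda v_*$, and write $S_j=S_j(v_*)$. Put $\kappa=h^{1/4}$. Let $\mathcal L_j$ be the list of all subsets $B$ of the pool that have at most $(1+\kappa)m$ members, at most $(\bar p_{v_*}+\kappa)m$ loud members, and
$$\|y_j'-\mathbf c(B)\|\le(1+\kappa)\sqrt{\tau d}.$$
By (1), we always have $\ln(1+|\mathcal L_j|)\le Cd$.

**Lemma A.2 (List size).** *W.h.p., $B_j\in\mathcal L_j$ and, simultaneously for all $S\subseteq B_j$,*
$$\#\{B\in\mathcal L_j:B\cap B_j=S\}\le\exp\big\{\tfrac d2(\lambda+\ln\tau-\psi(S)+o(1))\big\}.$$

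*Proof.* By Markov's inequality, the norms in (2) are all at most $\kappa\sqrt{\tau d}/2$ w.h.p. Together with the laws of large numbers for $\|U_{B_j}\|^2$ and $|S_j|$, this gives $B_j\in\mathcal L_j$.

The chi-square lower tail gives $\|U_S\|^2\ge(1-\kappa)v_Sd$ for all $S$, except with probability $2^{m_j}e^{-\kappa^2d/4}=o_d(1)$. On these events, a list member $B$ with $B\cap B_j=S$ forces
$$\|U_S-\mathbf c(B\setminus S)\|\le(1+2\kappa)\sqrt{\tau d},\qquad\|U_S\|^2\ge(1-\kappa)v_Sd.\tag{4}$$
The center $\mathbf c(B\setminus S)$ is $\mathcal A$-measurable. Multiplying the volume of the ball by a bound on the density of $U_S$, the conditional probability of (4) is at most
$$\big(2\pi e\tau(1+2\kappa)^2\big)^{d/2}(2\pi v_S)^{-d/2}e^{-(1-\kappa)d/2}=(\tau/v_S)^{d/2}e^{o(d)}.$$
By (1), there are at most $\exp\{\frac d2(\lambda-\lambda|S|/m+o(1))\}$ choices for $B\setminus S$. Apply Markov's inequality with a factor $4^m=e^{o(d)}$, and take a union bound over $S$. ∎

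Let $\Lambda_\tau=\lambda+\ln\tau-\Psi_\tau^*$. It is nonnegative because $\Psi_\tau(\tau)\le\ln\tau+\lambda$. Lemma A.2 and (3) give
$$\ln(1+|\mathcal L_j|)\le\tfrac d2(\Lambda_\tau+o(1))\quad\text{w.h.p. and in expectation.}\tag{5}$$

Let $\mathcal G_j$ be generated by the pool, all of $Z''$, and the order and noise of the first $k_{j-1}$ steps.

**Lemma A.3 (Entropy of a checkpoint).** *For bulk windows,*
$$H(y_j\mid x_{k_{j-1}},\mathrm{pool})\le\tfrac d2(\ln2\pi e+\Psi^*+o(1)),\tag{6}$$
$$\begin{aligned}H(y_j\mid\mathcal G_j)&\ge\tfrac d2(\ln2\pi e\tau+\lambda-o(1))-\mathbb E\ln(1+|\mathcal L_j|)\\&\ge\tfrac d2(\ln2\pi e+\Psi_\tau^*-o(1)).\end{aligned}\tag{7}$$
*For every window, both entropies lie in $[-Cd,Cd]$.*

*Proof.* By (2) with $\xi=0$ and the identity $V(v_*)=v_*$, we have $\mathbb E\|y_j-\mathbf c(S_j)\|^2=(v_*+o(1))d$. By (1), $H(S_j)\le\frac d2(\lambda\bar p_{v_*}+o(1))$. Conditioning on $S_j$ and using the Gaussian maximum-entropy bound proves (6).

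Given $\mathcal G_j$ and the whole order, $y_j$ is Gaussian with covariance $m^{-1}\sum_k\sigma_k^2M_{k,k_j}M_{k,k_j}^\top$. Let $\Pi_k$ be the projection onto the orthogonal complement of the span of $a_{(k+1)},\dots,a_{(k_j)}$. The matrix $M_{k,k_j}$ is the identity on this complement and preserves the span. Hence $M_{k,k_j}M_{k,k_j}^\top\succeq\Pi_k$.

The projections $\Pi_k$ are nested. So $\sum_k\sigma_k^2\Pi_k$ has the eigenvalue $\Theta=\sum_k\sigma_k^2$ with multiplicity $d-m_j+1$. Its other eigenvalues are the sums of the last $i$ terms $\sigma_k^2$, for $1\le i<m_j$, and each is at least $i\Theta/(2m_j)$. Its determinant is therefore at least $\Theta^d(2e)^{-m_j}$. It follows that, for every window,
$$H(y_j\mid\mathcal G_j,B_j)\ge\tfrac d2(\ln2\pi e\tau-o(1)).$$
With $\mathbb E\|y_j\|^2\le Cd$, this proves the last claim of the lemma.

In the bulk, given $\mathcal G_j$, the set $B_j$ is a uniform $m_j$-subset of at least $mJ/L$ unused records. Thus $H(B_j\mid\mathcal G_j)\ge\frac d2(\lambda-o(1))$. Since $B_j\in\mathcal L_j$ w.h.p., Fano's argument gives
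$$H(B_j\mid\mathcal G_j,y_j)\le\mathbb E\ln(1+|\mathcal L_j|)+o(d).$$
Now (7) follows from (5) and the identity
$$H(y_j\mid\mathcal G_j)=H(y_j\mid\mathcal G_j,B_j)+H(B_j\mid\mathcal G_j)-H(B_j\mid\mathcal G_j,y_j).\qquad∎$$

**Proof of Theorem 3.2(i).** Take $\xi=0$, so that the adversary can compute $\mathcal L_j$. Draw $\hat B$ uniformly from the list and let $\hat S_j$ be its loud members. If the list is empty, output the empty set.

The entropy in (7) is at most the one in (6). Hence $\mathbb E\ln(1+|\mathcal L_j|)\ge\frac d2(\Lambda_\tau-o(1))$. With (5) and boundedness, this gives
$$\tfrac2d\ln(1+|\mathcal L_j|)=\Lambda_\tau+o_P(1).$$
By Lemma A.2, for every fixed $c>0$, a fraction $o_P(1)$ of the list has $\psi(B\cap B_j)>\Psi^*+c$. So $S=\hat B\cap B_j$ satisfies $\psi(S)\le\Psi^*+o_P(1)$.

By (3) and regularity, $v_S=v_*+o_P(1)$, and the normalized sum in (3) is $o_P(1)$. Since $r^2$ has no atoms, $|S\triangle S_j|=o_P(m)$. Thus $\hat S_j$ contains all but $o_P(m)$ members of $S_j$. Its size is at most $(\bar p_{v_*}+\kappa)m=|S_j|+o_P(m)$. Hence $|\hat S_j\triangle S_j|/m$ is $o_P(1)$, and it is bounded. ∎

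### A.3 The efficient decoder

**Proof of Theorem 3.2(ii).** Take $\xi=0$. The function $x-V(x)$ has a positive lower bound on $[v,\infty)$. So there is a finite sequence $\infty=v_0>v_1>\dots>v_K=v$ with $v_q>V(v_{q-1})$ for each $q$.

Let $A$ be the $N\times d$ feature matrix, and let $\mathsf T_q$ set to zero all entries whose square is at most $\lambda v_q$. Run iterative hard thresholding (cf. Blumensath and Davies, 2009):
$$\alpha^0=0,\qquad\alpha^q=\mathsf T_q\Big(\alpha^{q-1}+\tfrac1dA(\sqrt m\,y_j-A^\top\alpha^{q-1})\Big).$$
Let $\bar\alpha^q$ have entries $r_i\mathbf 1\{i\in S_j(v_q)\}$. We prove by induction that $\|\alpha^q-\bar\alpha^q\|^2=o_P(m)$. Nonzero entries are bounded away from zero, so the supports then differ in $o_P(m)$ places. The estimator is the support of $\alpha^K$, or the empty set if that support has more than $2m$ members.

The singular values of a $k\times d$ standard Gaussian matrix, $k\le d$, lie within $\sqrt k+t$ of $\sqrt d$ except with probability $2e^{-t^2/2}$. By (1) and a union bound, w.h.p. every set of at most $2m$ rows of $A$ has operator norm at most $C\sqrt d$. Also $\|A_{B_j}A_{B_j}^\top/d-I\|=o_P(1)$.

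Put $S=S_j(v_{q-1})$ and $\omega=\bar\alpha^{q-1}+\frac{\sqrt m}dAU_S$. The argument of $\mathsf T_q$ is $\omega+\omega'$, where
$$\omega'=\tfrac{\sqrt m}dA\big(y_j-\mathbf c(S)-U_S\big)+(I-AA^\top/d)(\alpha^{q-1}-\bar\alpha^{q-1}).$$
By (2) and the induction hypothesis, $\omega'$ has squared norm $o_P(m)$ uniformly over sets of at most $2m$ coordinates.

*Coordinates outside $B_j$.* Given $\mathcal A$, the $\omega_i$ are centered Gaussians with variances $h(V(v_{q-1})+o_P(1))$, uniformly in $i$. Fix $v'\in(V(v_{q-1}),v_q)$. W.h.p., the conditional mean of $\sum_{i\notin B_j}\omega_i^2\mathbf 1\{\omega_i^2>\lambda v'\}$ is at most $NJ^{-1-c}=o(m)$. An entry survives $\mathsf T_q$ only if $\omega_i^2>\lambda v'$ or $|\omega_i'|\ge c$. So there are $o_P(m)$ survivors, with total squared norm $o_P(m)$.

*Coordinates in $B_j$.* We have $U_S=\mathbf c(B_j\setminus S)+U_{B_j}+o_P(\sqrt d)$ and $\mathbb E\|\frac{\sqrt m}dA_{B_j}U_{B_j}\|^2\le Chm$. Hence $\omega+\omega'$, restricted to $B_j$, is within $o_P(\sqrt m)$ of $(r_i)_{i\in B_j}$. Since $r^2$ has no atom at $\lambda v_q$, this remains true after thresholding both vectors. ∎

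## B Proofs for Section 4.1

### B.1 From decoding to membership tests

**Lemma B.1.** *In either case of Theorem 3.2, there is a randomized test $E_z$ such that $\mathbb EP_D(E_z)\ge\bar p_v-o(1)$ and $\mathbb EP_{D'}(E_z)=o(1)$.*

*Proof.* Label the $n+1$ records of $D\cup D'$ at random. Given the stamp counts, either hypothesis is a scheduled run whose last record is unused. Accept if $z\in\hat S_j$ for some bulk $j\le(1-c)J$.

Under $D$, the record $z$ is uniform among the used records. The acceptance probability is therefore at least
$$\frac1n\sum_j\mathbb E|\hat S_j\cap S_j(v)|=(1-c)\bar p_v-o(1).$$
Under $D'$, the record $z$ is last. Given the pool and the first $k_j$ steps, its label is uniform among the $N-k_j$ unused labels. The acceptance probability is at most
$$\sum_j\frac{\mathbb E|\hat S_j\setminus B_j|}{N-k_j}=o(1).$$
Let $c\to0$ slowly with $J$. ∎

**Proof of Theorem 4.2.** Apply Lemma B.1 with $v>v_{\rm alg}$ chosen so that $\bar p_v\ge p$. ∎

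### B.2 Undecoded records are invisible

Let $Q$ be the law of the checkpoints $Y$ when Algorithm 1 runs on $D_0$ alone.

**Proposition B.2.** *For regular $\lambda$, the positive part of $(1-p_{v_*}(w))Q-P_D$ has expected total mass $o(1)$.*

*Proof.* Write $z=(a,b)$, and write its stamp as $(j-1+u)h$, with $j$ and $u$ independent and uniform. The mass in question is jointly convex in $(Q,P_D)$ and bounded. We may therefore fix $u$, $w$ and a schedule for $D_0$. The record $z$ is then inserted after step $\ell_j$, for a uniform $j$. Below, all iterates belong to the run on $D_0$, which is independent of $a$.

**Step 1: the likelihood ratio.** Since $\gamma<2$, all $M_{k,l}$ are contractions with probability $1-o_d(1)$. On that event,
$$M_{\ell_j,k_j}M_{\ell_j,k_j}^\top\preceq\frac1{m_j'}\sum_{k\text{ late}}M_{k,k_j}M_{k,k_j}^\top.$$
Condition on the records, the order and $x_{\ell_j}$. The noise of the inserted update then changes the covariance of the next checkpoint by a relative amount at most $1/m_j'$. Removing that noise costs at most $d/(4m_j'^2)=o_d(1)$ in Kullback–Leibler divergence. We remove it.

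What remains of the update is the displacement $-\eta R_ja$, where $R_j=a^\top e_{\ell_j}-w$. It has the same effect on all checkpoints as adding $R_jM_{\ell_j,k}a/(\sigma m_j')$ to each late $Z_k$ of window $j$. The Gaussian change of measure gives
$$\frac{dP_D}{dQ}=\mathbb E\Big[\frac1J\sum_jF_j\,\Big|\,Y,D_0,a\Big],\qquad F_j=\exp\Big(R_ja^\top\mu_j-\tfrac12R_j^2\,a^\top\Gamma_ja\Big),\tag{8}$$
where
$$\mu_j=\frac1{\sigma m_j'}\sum_{k\text{ late}}M_{\ell_j,k}^\top Z_k,\qquad\Gamma_j=\frac1{\sigma^2m_j'^2}\sum_{k\text{ late}}M_{\ell_j,k}^\top M_{\ell_j,k}.$$

Apply Lemma A.1 with $w=\sigma=0$ and initial vector $a/\|a\|$. It shows that $a^\top\Gamma_ja$ converges in mean, as $d\to\infty$, to
$$\beta^2=\frac1{\sigma^2(1-u)^2h^2}\int_0^{(1-u)h}e^{-\gamma(2-\gamma)t}\,dt\le CL.$$
Averaging over $a$ gives the same limit for $\operatorname{tr}\Gamma_j$.

Given the records, the order and the other noises, $\mu_j\sim\mathcal N(0,\Gamma_j)$. On the contraction event, $\|\Gamma_j\|\le1/(\sigma^2m_j')$. Therefore
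$$\|\mu_j\|^2\to\beta^2,\qquad\mu_j^\top e_{\ell_j}\to0,\qquad\mu_j^\top\mu_{j'}\to0\quad(j\ne j')$$
in probability. The convergence also holds in mean, since $\mathbb E\|\mu_j\|^2\to\beta^2$.

Write $\varrho_j=\rho_{(j-1+u)h}$. Modify $e_{\ell_j}$ and $\mu_j$ by $o_d(1)$ in mean square, so that the $d\times2$ matrix $X_j=[e_{\ell_j},\mu_j]$ has Gram matrix exactly $\operatorname{diag}(\varrho_j^2,\beta^2)$. We leave $F_j$ unchanged. Let $X=[X_1,\dots,X_J]$. By Lemma A.1, the limiting Gram matrix of the vectors $e_{\ell_j}$ has row sums at most $C/h$. Hence
$$\mathbb E\|X\|_{\rm op}^2\le CL.\tag{9}$$

**Step 2: side information.** We use Gaussian localization, as in El Alaoui and Montanari (2022). Let $\mathcal H$ be generated by $Y$, $D_0$, the sets $S_j$ for bulk $j$, and $\sqrt t\,X+G$, where $G$ is an independent standard Gaussian matrix. Bars denote conditional expectations given $\mathcal H$.

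Viewing $X$ as a vector, the Gaussian-channel identity of Payaró and Palomar (2009) states that
$$\frac{\partial}{\partial t}\mathbb E\|X-\bar X\|_F^2=-\mathbb E\|\operatorname{Cov}(X\mid\mathcal H)\|_F^2.$$
Since $\|X\|_F$ is bounded at fixed $J$, we can choose $t\le\sqrt d$ such that
$$\mathbb E\|\operatorname{Cov}(X\mid\mathcal H)\|_F^2=o_d(1).\tag{10}$$
This observation carries at most $\frac t2\mathbb E\|X\|_F^2=o(d)$ nats of information. The sets $S_j$ also carry little: Theorem 3.2(i) and (1) give
$$H(S_j\mid Y,D_0)\le H(S_j\triangle\hat S_j)=o(d).$$

**Step 3: how well the noise can be estimated.** We claim that, for $j$ uniformly random,
$$h\|\bar\mu_j\|^2=1/v_*+o_P(1).\tag{11}$$
The argument is a finite-difference form of the I-MMSE relation (Guo et al., 2005). Fix $\xi>0$ and let $v_\tau$ minimize $\Psi_\tau$. The chain rule, Step 2 and Lemma A.3 give
$$\begin{aligned}I(Z'';\mathcal H)&\le\sum_j\big[H(y_j\mid x_{k_{j-1}},D_0)-H(y_j\mid\mathcal G_j)\big]+J\,o(d)\\&\le\frac{dJ}2\big(\Psi^*-\Psi_\tau^*+o(1)\big)\le\frac{dJ}2\Big(\frac{\xi(1-u)}{v_\tau}+o(1)\Big).\end{aligned}$$
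The last step uses $\Psi^*\le\Psi(v_\tau)$.

The Kullback–Leibler divergence of a law from the standard Gaussian is at least half the squared norm of its mean. At late steps, $Z_k''-(\sqrt\xi/\sigma)Z_k$ is independent of $\mathcal H$. Consequently, summing over the late steps of all windows,
$$I(Z'';\mathcal H)\ge\frac\xi{2\sigma^2}\sum_{k\text{ late}}\mathbb E\|\bar Z_k\|^2.$$
Let $\mu_j^0=(\sigma m_j')^{-1}\sum_{\ell_j<k\le k_j}Z_k$. Combine the two bounds and apply Cauchy–Schwarz. Then let $\xi\to0$, so that $v_\tau\to v_*$ by regularity. We obtain
$$\frac hJ\sum_j\mathbb E\|\bar\mu_j^0\|^2\le\frac1{v_*}+o(1).\tag{12}$$

For bulk $j$, the vector $\nu_j=(y_j-\mathbf c(S_j))/(v_*\sqrt m)$ is $\mathcal H$-measurable. With $\xi=0$ we have $\mathbb E[U_{S_j}^\top\mu_j^0]=d/\sqrt m$. So (2) gives
$$\mathbb E\big|h\|\nu_j\|^2-1/v_*\big|=o(1),\qquad h\,\mathbb E[\nu_j^\top\bar\mu_j^0]=1/v_*+o(1).$$
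Expanding the square and using (12),
$$\frac hJ\sum_{j\text{ bulk}}\mathbb E\|\bar\mu_j^0-\nu_j\|^2=o(1).$$
Finally, for a late step $k$ and $i=k-\ell_j$,
$$\mathbb E\|M_{\ell_j,k}-I\|_F^2=d\big[(1-2\eta+\eta^2(d+2))^i-2(1-\eta)^i+1\big]\le Chd.$$
Hence $\mathbb E\|\mu_j-\mu_j^0\|^2\le C$, and (11) follows.

**Step 4: averaging over the hidden run.** Fix $0<\theta<\lambda v_*$ and a Lipschitz function $\chi:\mathbb R\to[0,1]$ supported in $[-\sqrt\theta,\sqrt\theta]$. Let $\chi_1:\mathbb R\to[0,1]$ be $1$-Lipschitz, equal to $1$ on $[-L^{2/3},L^{2/3}]$, and zero outside twice that interval. Define the compactly supported function
$$\phi(R,\zeta)=\chi(R)\,\chi_1(\zeta-R\beta^2)\,e^{R\zeta-R^2\beta^2/2},$$
and put $\phi_j=\phi(X_j^\top a-(w,0))$. By Step 1, $\mathbb E(\phi_j-F_j)_+=o_d(1)$.

Given $(\mathcal H,a)$, let $\mathbb E'$ denote expectation over a Gaussian pair $(R,\zeta)$ with mean $\bar X_j^\top a-(w,0)$ and covariance $\operatorname{diag}(\varrho_j^2,\beta^2)-\bar X_j^\top\bar X_j\succeq0$. Then
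$$\mathbb E\big(\mathbb E[\phi_j\mid\mathcal H,a]-\mathbb E'\phi(R,\zeta)\big)^2=o_d(1).\tag{13}$$

We prove this by the two-copy argument of Diaconis and Freedman (1984). Expand the square, using copies $X_j^{(1)},X_j^{(2)}$ that are independent given $\mathcal H$, and integrate over $a$ first. Each of the three terms is an expectation of $\phi\otimes\phi$ at a Gaussian vector in $\mathbb R^4$. The means and the diagonal covariance blocks agree. The off-diagonal blocks are $X_j^{(1)\top}X_j^{(2)}$, $X_j^{(1)\top}\bar X_j$ and $\bar X_j^\top\bar X_j$, which differ by $o_d(1)$ in mean square by (10). Continuity in the covariance proves (13).

**Step 5: averaging over the window.** Choose $c>0$ with $\theta/(\lambda v_*)<1-2c$. Call a bulk window *good* if $\theta\|\bar\mu_j\|^2/2\le(1-2c)L$. This property is $\mathcal H$-measurable. By (11), the expected fraction of good windows is $1-o(1)$. Put $\bar\zeta=a^\top\bar\mu_j$ and
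$$f_j(a)=\mathbb E'\big[\phi(R,\zeta)\,\chi_1(\bar\zeta-R\|\bar\mu_j\|^2)\big],\qquad f=\frac1J\sum_{j\text{ good}}f_j.$$
We compute the mean and variance of $f$ over $a$, given $\mathcal H$.

Under $\mathbb E_a\mathbb E'$, the variables $R\sim\mathcal N(-w,\varrho_j^2)$ and $\zeta\sim\mathcal N(0,\beta^2)$ are independent, and $\operatorname{Cov}(\zeta,\bar\zeta)=\|\bar\mu_j\|^2$. Tilting by $e^{R\zeta-R^2\beta^2/2}$ therefore preserves the law of $R$ and shifts $(\zeta,\bar\zeta)$ by $R(\beta^2,\|\bar\mu_j\|^2)$. Both $\zeta$ and $\bar\zeta$ have variance at most $CL$, so
$$\mathbb E_af_j=\mathbb E_a\mathbb E'[\chi(R)\chi_1(\zeta)\chi_1(\bar\zeta)]=q_0+o(1),\qquad q_0:=\mathbb E_g\chi(\rho g-w).$$

Let $\mathcal K$ be the event that
$$R^2\le\theta,\qquad|\zeta-R\beta^2|\le2L^{2/3},\qquad\big|\bar\zeta-R\|\bar\mu_j\|^2\big|\le2L^{2/3},$$
and let $g_j(a)=\mathbb E'[e^{R\zeta-R^2\beta^2/2};\mathcal K]$. Then $\mathbb E_ag_j\le1$. Also, $g_j(a)=0$ unless $|\bar\zeta|\le\sqrt\theta\|\bar\mu_j\|^2+2L^{2/3}$.

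On $\mathcal K$, rounding $R$ toward zero to a point $q\in L^{-1}\mathbb Z$ changes the exponent by at most $C$. Whenever $g_j(a)\neq0$ and $|q|\le\sqrt\theta$,
$$\mathbb E'e^{q\zeta-q^2\beta^2/2}=e^{q\bar\zeta-q^2\|\bar\mu_j\|^2/2}\le e^{\theta\|\bar\mu_j\|^2/2+CL^{2/3}}.$$
Summing over the $O(L)$ grid points gives $g_j\le J^{1-c}$ for good $j$. Hence $\mathbb E_ag_j^2\le J^{1-c}$.

The function $f_j$ depends on $a$ only through $\bar X_j^\top a$. Its two partial derivatives in these coordinates are bounded by $CLg_j$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}_af\le\mathbb E_a\|\nabla f\|^2\le\frac{CL^2\|\bar X\|_{\rm op}^2}{J^2}\sum_{j\text{ good}}\mathbb E_ag_j^2\le CL^2J^{-c}\|\bar X\|_{\rm op}^2.$$
By (9) and Jensen's inequality, the right side has expectation $o(1)$. Thus $\mathbb E|f-q_0|=o(1)$.

Combining (8), Jensen's inequality and Step 4,
$$\mathbb E\Big(q_0-\frac{dP_D}{dQ}\Big)_+\le\mathbb E\Big(q_0-\frac1J\sum_j\mathbb E[F_j\mid\mathcal H,a]\Big)_+\le\mathbb E(q_0-f)_++o_d(1)=o(1).$$
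We may choose $\theta$ and $\chi$ so that $q_0$ is arbitrarily close to $1-p_{v_*}(w)$. ∎

**Proof of Theorem 4.1.** Write $p=p_{v_*}(w)$ and $p'=p_{v_*}(w')$. Apply Proposition B.2 to $z$ and to $z'$. Uniformly over randomized tests $E$,
$$P_D(E)\le p+(1-p)Q(E)+o_P(1),\qquad P_{D'}(E)\ge(1-p')Q(E)-o_P(1).\tag{14}$$
The resulting bound on $P_D(E)-e^\varepsilon P_{D'}(E)$ is affine in $Q(E)\in[0,1]$. Its values at the endpoints give $\delta_\varepsilon\le\Delta_\varepsilon(v_*)+o_P(1)$.

For the test of Lemma B.1, $P_{D'}(E_z)=o_P(1)$. Since $p'<1$, (14) gives $Q(E_z)=o_P(1)$, and then $P_D(E_z)\le p+o_P(1)$. But $\mathbb EP_D(E_z)\ge\mathbb Ep-o(1)$, so $P_D(E_z)=p+o_P(1)$. The symmetric statements hold for $E_{z'}$. The test $E_z$ and the complement of $E_{z'}$ thus attain the two terms of $\Delta_\varepsilon(v_*)$. All quantities are bounded, so the convergence holds in mean. ∎

## C Proofs for Section 4.2

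**Proof of Theorem 4.3.** We prove the analogues of Lemma B.1 and Proposition B.2 with $v_{\rm H}$ in place of $v_*$. The proof of Theorem 4.1 then applies unchanged.

Let $Q^{\rm H}$ be the law with no inserted update. Given $z$, the residual $R_t=a^\top X_t-b$ is an Ornstein–Uhlenbeck process, independent of the components of $X_t$ orthogonal to $a$. In the bulk, its marginal law tends to $\mathcal N(-w,\rho^2)$. Its increment over a window is Gaussian with mean $o_P(1)$ and variance $\gamma^2v_{\rm H}h(1+o_P(1))$. Up to errors that vanish as $d\to\infty$, an update with $z$ multiplies $R_t$ by $1-\gamma$, and an update with $z'$ leaves it unchanged.

*Lower bound.* Accept if some bulk increment of $R$ has square above $(1+c)\gamma^2\lambda v_{\rm H}$. Under $z'$, a union bound shows that this has probability $o(1)$. Under $z$, the increment over the window of the update is $-\gamma R_{(j-1)h}+o_P(1)$. So the expected power is at least $\bar p_{(1+c)v_{\rm H}}-o(1)$. Let $c\to0$ slowly.

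If $s$ is known, compare the absolute value of that one increment with $h^{1/4}$. Both error probabilities are $o(1)$, which proves the second statement of the theorem.

*Upper bound.* Write $s=(j-1+u)h$, and fix $u$ and $w$. The noise of the update adds variance $O(d^{-2})$ per coordinate to a transition covariance of order $1/d$. It can therefore be dropped at cost $o_d(1)$. Then $dP_z^{\rm H}/dQ^{\rm H}=J^{-1}\sum_jF_j$, where $F_j$ is the ratio of the transition densities of $R$ over window $j$, with and without the update.

Both transition laws are Gaussian with variance of order $h$. Their means differ by $-\gamma R_{(j-1)h}+o_P(1)$. Hence, when the update occurs in the bulk window $j$,
$$\frac{\ln F_j}{L}=\frac{R_{(j-1)h}^2}{\lambda v_{\rm H}}+o_P(1).$$

Let $\tilde F_j=F_j\mathbf 1\{F_j\le J^{1-c}\}$. Under $Q^{\rm H}$, its conditional second moment given the past is at most $J^{1-c}$. Its conditional mean is the probability of $\{F_j\le J^{1-c}\}$ under the transition with the update. In the bulk, this equals
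$$\mathbf 1\{R_{(j-1)h}^2<(1-c)\lambda v_{\rm H}\}+o_P(1).$$
By orthogonality of martingale differences, $J^{-1}\sum_j\tilde F_j$ differs from the average of its conditional means by at most $J^{-c}$ in mean square.

The indicators above have covariances at most $Ce^{-\gamma h|j-j'|}$, and $Jh\to\infty$. Their average therefore tends to $1-p_{(1-c)v_{\rm H}}(w)$. Since $F_j\ge\tilde F_j$, letting $c\to0$ proves the analogue of Proposition B.2. ∎

## D Proofs for Section 5

As $\gamma\to0$, we have $\rho\to0$, so $r^2\to w^2$ in mean.

**Proof of Corollary 5.1.** Uniformly on $[\sigma^2,\infty)$,
$$\Psi(v)\to\ln v-1+\min\Big\{\frac{\sigma^2(1+\mathsf s)}v,\ \frac{\sigma^2}v+\lambda\Big\}.$$
The first branch has minimum $\ln\sigma^2+\ln(1+\mathsf s)$, at $v=\sigma^2(1+\mathsf s)$. The second has minimum $\ln\sigma^2+\lambda$, at $v=\sigma^2$.

If $\lambda<\ln(1+\mathsf s)$, then $\lambda v_*\to\lambda\sigma^2<w^2$. If $\lambda>\ln(1+\mathsf s)$, then $\lambda v_*\to\lambda\sigma^2(1+\mathsf s)>w^2$, because $(1+\mathsf s)\ln(1+\mathsf s)>\mathsf s$. The claim for the surrogate follows from $v_{\rm H}\to\sigma^2(1+\mathsf s)$. ∎

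**Proof of Corollary 5.2.** Take $\lambda'>\lambda$. Let $w$ have a random sign, and let $w^2=\sigma^2\lambda'e^{\lambda'U}$ with $U$ uniform on $[0,1]$. At $\rho=0$, direct integration gives
$$V(v)\le\max\{\sigma^2,\lambda v/\lambda'\},\qquad v_{\rm H}=\sigma^2e^{\lambda'}.$$
Since $w^2$ has no atoms, $V$ converges uniformly as $\gamma\to0$. Hence $v_{\rm alg}\to\sigma^2$. As $w^2\ge\lambda'\sigma^2>\lambda\sigma^2$, we get $\bar p_{v_{\rm alg}}\to1$. Meanwhile,
$$\bar p_{v_{\rm H}}\to\mathbb P(w^2>\lambda\sigma^2e^{\lambda'})\le\frac{\ln(\lambda'/\lambda)}{\lambda'}.$$
Choose $\lambda'$ close to $\lambda$, and then $\gamma$ small. ∎
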